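\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\intercal}

\title{\bf A Short Proof of the Bernstein--von Mises Theorem for Discretely Observed Continuous Time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

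\begin{abstract}
When a finite continuous-time Markov chain is sampled on a regular grid, the posterior of its transition matrix is asymptotically normal in total variation. Tang, Astfalck and Dunson obtain this result from a general theorem for weakly dependent data, after verifying seven conditions with mixing-time bounds, concentration inequalities and a martingale central limit theorem. We give a direct proof of about one page. A single second-order Taylor identity, valid on the whole parameter space, supplies both the limit of the rescaled likelihood and a Gaussian function that dominates it. The only probabilistic input is the convergence of the transition frequencies. The argument gives almost sure convergence as well as convergence in mean, and it also applies to the spectrally penalized pseudo-posterior.
\end{abstract}

\section{Introduction} \label{sec:intro}

A continuous-time Markov chain (CTMC) recorded at equally spaced times carries information about its generator through one object, the transition matrix $\bP$ between consecutive observations. \citet{tang2025} build a scalable Bayesian method on this fact, drawing $\bP$ from its posterior and fitting a spectral decomposition of the generator to the draws. Their main theoretical result is a Bernstein--von Mises (BvM) theorem: the posterior of $\bP$ approaches, in expected total variation, a normal law centered at the maximum likelihood estimator. Because the observations are dependent, they appeal to a general theorem of \citet{connault2014} and check its seven hypotheses. This involves uniformly consistent tests, local asymptotic normality, uniform control of mixing times and the concentration inequalities of \citet{paulin2015}. We show that none of these tools is needed.

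There are several other routes to posterior normality in this model. For independent categorical data the result goes back to Laplace and to \citet{vonmises1919}, and \citet{borwanker1971} treat Markov processes under regularity conditions. With a conjugate prior, one can expand the Dirichlet density by Stirling's formula \citep{allabadi2011,ouimet2022}. Those expansions are stated for parameters that grow along a fixed ray. To use them here, one must let the ray depend on the data, move the center to the maximum likelihood estimator and account for the truncation of the prior. \citet{boucheron2009} and \citet{katsevich2023} prove finer multinomial results in growing dimension, the latter by a local log-Sobolev inequality and separate tail estimates. For independent data and log-concave posteriors, \citet{brunel2026} combines a quadratic approximation on a ball with a convexity bound outside it.

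The closest work is \citet{miller2021}, from which we take the overall plan: fix the data sequence, center at the maximizer, and pass to the limit under the integral. Miller's Theorem~4 assumes a quadratic expansion with cubic remainder near the maximizer and a separation condition away from it. Miller's Theorem~5 derives both from convexity and locally bounded third derivatives. Combined with the ergodic theorem, these results already imply the BvM theorem considered here, including its almost sure form. Our contribution is therefore the proof, not the statement.

The general proofs treat a neighborhood of the maximizer and its complement separately. For a transition matrix this division can be avoided. Every entry of $\bP$ is at most one, and the second derivative of the logarithm is at most $-1$ on $(0,1]$. Hence the Taylor remainder that identifies the Gaussian limit also bounds the likelihood by a fixed Gaussian everywhere, and one application of dominated convergence finishes the proof. No tail estimate, third derivative or evaluation of a normalizing constant appears. Global bounds on the multinomial likelihood are themselves familiar. Ours is a crude relative of Pinsker's inequality, and \citet{diaconis1990} use entropy bounds to prove posterior concentration along every sample sequence.

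Section~\ref{sec:model} sets up the model. Section~\ref{sec:theory} states the theorem and its consequences for the pseudo-posterior and the spectral parameters, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}. The proof of the BvM theorem occupies Appendices~\ref{sec:lemmas} and~\ref{sec:mainproof}.

\section{Modeling the Observed Chain} \label{sec:model}

\subsection{Definition}

Consider a CTMC on $\mathcal{S} = \{1,\dots,m\}$, $m \geq 2$, with generator $\bL_0$ and an arbitrary initial distribution. Its states $\bx_n = \{x_0,\dots,x_n\}$ at times $0,\Delta,\dots,n\Delta$ form a Markov chain with transition matrix $\bP_0 = \exp\{\Delta \bL_0\}$. Let $N_{pq}$ be the number of $i \in \{1,\dots,n\}$ with $(x_{i-1},x_i) = (p,q)$, and put $N_p = \sum_q N_{pq}$. The likelihood and its maximizer are
\begin{equation*}
  \cL(\bx_n \mid \bP) = \prod_{p,q} \bP(p,q)^{N_{pq}}, \qquad \hat{\bP}_n(p,q) = \frac{N_{pq}}{N_p}.
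\end{equation*}
If $N_p = 0$, row $p$ of $\hat{\bP}_n$ may be any probability vector.

\subsection{Parameter space and Fisher information}

Let $\cP$ be the convex set of $m \times m$ stochastic matrices with positive entries, and let $\cV$ be the space of real $m \times m$ matrices whose rows sum to zero. Then $\cP$ is an open subset of the affine space $\bP_0 + \cV$, which has dimension $d = m(m-1)$. We use the first $m-1$ columns as coordinates on both $\cV$ and $\bP_0 + \cV$. Densities, integrals and normal laws always refer to these coordinates.

Suppose that $\bP_0 \in \cP$, and let $\mu$ be its invariant distribution. The score of a transition $p \to q$ in the direction $h \in \cV$ is $h(p,q)/\bP_0(p,q)$, and this transition has stationary probability $\mu(p)\bP_0(p,q)$. The Fisher information per transition is thus the positive definite form
\begin{equation} \label{eqn:fisher}
  \langle h, \cI(\bP_0) h \rangle = \sum_{p,q} \frac{\mu(p)\, h(p,q)^2}{\bP_0(p,q)}, \qquad h \in \cV.
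\end{equation}

\subsection{Posterior and pseudo-posterior}

If the prior has density proportional to $w$ on $\cP$, then the posterior $\pp(\bP \mid \bx_n)$ has density proportional to $w(\bP)\cL(\bx_n \mid \bP)$. \citet{tang2025} also couple $\bP$ to spectral parameters $\theta = \{\lambda_k,\phi_k,\psi_k\}_{k=1}^m$ through the matrix $\tilde{\bP}_\theta = \sum_k e^{\lambda_k \Delta}\phi_k\psi_k^\T$. For a fixed $\nu > 0$ and a proper prior $\Gamma$ on $\theta$, their pseudo-posterior is the probability measure proportional to
\begin{equation} \label{eqn:pseudo}
  w(\bP)\, \cL(\bx_n \mid \bP) \exp\left\{-\frac{\nu}{2} \lVert \bP - \tilde{\bP}_\theta \rVert_\mathrm{F}^2\right\} \rd\bP\, \Gamma(\rd\theta),
\end{equation}
where $\norm{\cdot}_\mathrm{F}$ is the Frobenius norm.

\section{Theoretical results} \label{sec:theory}

\subsection{Bernstein--von Mises Theorem for $\bP$}

The assumptions are those of \citet{tang2025}.

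\begin{description}
  \item[(A1)] \emph{For some $c \in (0,1)$, every entry of $\bP_0$ exceeds $c/m$.}
  \item[(A2)] \emph{The rows of $\bP$ have independent Dirichlet priors truncated at $c/m$. That is, for some $\alpha_1,\dots,\alpha_m > 0$,}
  \begin{equation*}
    w(\bP) = \prod_{p,q} \bP(p,q)^{\alpha_q - 1}\, \mathbf{1}\{\bP(p,q) > c/m\}.
  \end{equation*}
\end{description}

\begin{theorem} \label{the:bvm}
  Assume (A1) and (A2). For any initial distribution,
  \begin{equation*}
    D_n = \norm{\pp(\bP \mid \bx_n) - \cN\left(\hat{\bP}_n, \frac{1}{n}\cI^{-1}(\bP_0)\right)}_\mathrm{TV}
  \end{equation*}
  tends to zero almost surely under $\bP_0$, and $\E_{\bP_0}[D_n] \to 0$.
\end{theorem}

The last assertion is Theorem~1 of \citet{tang2025}. It makes no difference if the likelihood is maximized only over the support of the prior, because $\hat{\bP}_n$ almost surely lies in that set for all large $n$.

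The proof does not use conjugacy. It needs only that $w$ is bounded, and continuous and positive at $\bP_0$. Even boundedness is easily removed, which gives the following extension.

\begin{corollary} \label{cor:pseudo}
  Assume (A1), and let $w \geq 0$ be integrable on $\cP$, and continuous and positive at $\bP_0$. Then the conclusions of Theorem~\ref{the:bvm} hold for the posterior, and also for the marginal law of $\bP$ under the pseudo-posterior \eqref{eqn:pseudo}.
\end{corollary}

In particular, the limit is unchanged if the Dirichlet prior is left untruncated, or if the spectral penalty is retained.

\subsection{Limits of the spectral parameters}

\citet{tang2025} deduce their second theorem from the first by matrix perturbation. We record this step for completeness and claim no simplification of it.

Suppose that $\bL_0$ has distinct real eigenvalues $\lambda_k^0$, with biorthogonal right and left eigenvectors $\phi_k^0$ and $\psi_k^0$. Put
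\begin{equation*}
  \Lambda_k^0 = e^{\lambda_k^0\Delta}, \qquad \bR_k = \sum_{j \neq k} \frac{\phi_j^0(\psi_j^0)^\T}{\Lambda_k^0 - \Lambda_j^0}.
\end{equation*}
By the implicit function theorem, a matrix near $\bP_0$ has positive eigenvalues $\Lambda_k = e^{\lambda_k\Delta}$ and eigenvectors $\phi_k,\psi_k$ that depend smoothly on it, once we impose $(\psi_k^0)^\T\phi_k = \psi_k^\T\phi_k = 1$. Away from $\bP_0$, give these parameters any fixed values.

\begin{corollary} \label{cor:spectral}
  In this setting, assume (A1) and (A2), and let $\{\lambda_k,\phi_k,\psi_k\}_{k=1}^m$ be the spectral parameters of a posterior draw $\bP_n^*$. Under the joint law of the data and the draw,
  \begin{align*}
    \sqrt{n}(\lambda_k - \lambda_k^0) &\to (\Delta\Lambda_k^0)^{-1}(\psi_k^0)^\T\bQ\phi_k^0, \\
    \sqrt{n}(\phi_k - \phi_k^0) &\to \bR_k\bQ\phi_k^0, \\
    \sqrt{n}(\psi_k - \psi_k^0) &\to \bR_k^\T\bQ^\T\psi_k^0
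  \end{align*}
  jointly in distribution, where $\bQ \sim \cN(0, 2\cI^{-1}(\bP_0))$ on $\cV$.
\end{corollary}

This formulation differs from that of \citet{tang2025} in making the simple spectrum and the normalization explicit, and in asserting convergence in distribution. It also attaches the factor $2$ to a posterior draw, which carries both sampling and posterior variation. For $\hat{\bP}_n$ itself, the same limits hold with $\bQ \sim \cN(0,\cI^{-1}(\bP_0))$.

\section{Conclusions} \label{sec:conclusion}

The BvM theorem for the transition matrix is a deterministic statement about convergent transition frequencies. Dependence between observations matters only in establishing that convergence, and the ergodic theorem for finite chains suffices for this. The rest is one Taylor identity and dominated convergence. The argument uses the fixed number of states and the positivity of $\bP_0$. Growing state spaces and vanishing transition probabilities call for finer estimates.

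\appendix

\section{Technical Proofs} \label{sec:proofs}

\subsection{Supporting Lemmas} \label{sec:lemmas}

We use the ergodic theorem in its textbook form: for a finite irreducible Markov chain with any initial distribution, the fraction of time spent in each state converges almost surely to the invariant probability of that state \citep[Theorem~1.10.2]{norris1997}.

\begin{lemma} \label{lem:counts}
  Under (A1), almost surely, $N_{pq}/n \to \mu(p)\bP_0(p,q) > 0$ for all $p,q$, and $\hat{\bP}_n \to \bP_0$.
\end{lemma}

\begin{proof}
  The pairs $(x_{i-1},x_i)$ form a Markov chain on $\mathcal{S}^2$ with invariant distribution $\mu(p)\bP_0(p,q)$. This is positive because $\mu = \mu\bP_0$ and $\bP_0$ is positive. The chain is irreducible, since $(p,q)$ leads to $(p',q')$ through $(q,p')$. The ergodic theorem gives the first limit, and dividing by $N_p/n \to \mu(p)$ gives the second.
\end{proof}

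\begin{lemma} \label{lem:taylor}
  Suppose that all $N_{pq}$ are positive. If $h \in \cV$ and $\bP = \hat{\bP}_n + h/\sqrt{n}$ lies in $\cP$, then for some $\bM$ on the segment from $\hat{\bP}_n$ to $\bP$,
  \begin{equation} \label{eqn:taylor}
    \frac{\cL(\bx_n \mid \bP)}{\cL(\bx_n \mid \hat{\bP}_n)} = \exp\left\{-\frac{1}{2}\sum_{p,q}\frac{N_{pq}}{n}\,\frac{h(p,q)^2}{\bM(p,q)^2}\right\}.
  \end{equation}
\end{lemma}

\begin{proof}
  For $t \in [0,1]$, let $\bM_t = \hat{\bP}_n + th/\sqrt{n} \in \cP$ and $f(t) = \sum_{p,q}N_{pq}\log\bM_t(p,q)$. Since $N_{pq}/\hat{\bP}_n(p,q) = N_p$ and the rows of $h$ sum to zero,
  \begin{equation*}
    f'(0) = \frac{1}{\sqrt{n}}\sum_p N_p\sum_q h(p,q) = 0, \qquad f''(t) = -\sum_{p,q}\frac{N_{pq}}{n}\,\frac{h(p,q)^2}{\bM_t(p,q)^2}.
  \end{equation*}
  By Taylor's theorem, $f(1) - f(0) = f''(t)/2$ for some $t \in (0,1)$.
\end{proof}

\subsection{Proof of the Theorem} \label{sec:mainproof}

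\begin{proof}[Proof of Theorem~\ref{the:bvm}]
  By (A2), $w$ is bounded by $K = (m/c)^{m^2}$. By (A1), it is continuous and positive at $\bP_0$. Fix a data sequence for which the limits in Lemma~\ref{lem:counts} hold. There is an $a > 0$ such that $\min_{p,q} N_{pq}/n \geq a$ for all large $n$, and we consider only such $n$.

  The posterior density of $h = \sqrt{n}(\bP - \hat{\bP}_n)$ on $\cV$ is proportional to
  \begin{equation*}
    g_n(h) = w(\hat{\bP}_n + h/\sqrt{n})\,\frac{\cL(\bx_n \mid \hat{\bP}_n + h/\sqrt{n})}{\cL(\bx_n \mid \hat{\bP}_n)},
  \end{equation*}
  where $g_n(h) = 0$ if $\hat{\bP}_n + h/\sqrt{n} \notin \cP$. We read \eqref{eqn:taylor} in two ways. First, the entries of $\bM$ lie in $(0,1]$, so
  \begin{equation*}
    0 \leq g_n(h) \leq K\exp\{-a\norm{h}_\mathrm{F}^2/2\} \qquad \text{for all } h \in \cV.
  \end{equation*}
  Second, for fixed $h$, both ends of the segment in Lemma~\ref{lem:taylor} tend to $\bP_0$. Thus the segment eventually lies in $\cP$, and $\bM \to \bP_0$. By Lemma~\ref{lem:counts} and \eqref{eqn:fisher},
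  \begin{equation*}
    g_n(h) \to g(h) = w(\bP_0)\exp\{-\langle h,\cI(\bP_0)h\rangle/2\}.
  \end{equation*}

  Dominated convergence gives $g_n \to g$ in $L^1(\cV)$. Hence $\int g_n \to \int g > 0$, and so $g_n/\int g_n \to g/\int g$ in $L^1(\cV)$. The limit is the density of $\cN(0,\cI^{-1}(\bP_0))$. Total variation is invariant under the affine bijection $h \mapsto \hat{\bP}_n + h/\sqrt{n}$, so $D_n \to 0$. This holds for almost every data sequence, and $D_n$ is bounded by a constant, so $\E_{\bP_0}[D_n] \to 0$.
\end{proof}

\subsection{Proofs of Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:pseudo}]
  Let $K = w(\bP_0) + 1$, and choose $\epsilon > 0$ so that $w \leq K$ within Frobenius distance $2\epsilon$ of $\bP_0$. Write $w = \min(w,K) + (w-K)_+$, and split $g_n$ accordingly. By the preceding proof, the first part tends to $g$ in $L^1(\cV)$. Once $\lVert\hat{\bP}_n - \bP_0\rVert_\mathrm{F} < \epsilon$, the second part vanishes unless $\norm{h}_\mathrm{F} \geq \epsilon\sqrt{n}$. By \eqref{eqn:taylor}, its integral is then at most $n^{d/2}e^{-an\epsilon^2/2}\int w$, which tends to zero. So $g_n \to g$ in $L^1(\cV)$, and we conclude as before.

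  The marginal law of $\bP$ under \eqref{eqn:pseudo} is the posterior obtained by replacing $w$ with $w\rho$, where
  \begin{equation*}
    \rho(\bP) = \int \exp\left\{-\frac{\nu}{2}\lVert\bP - \tilde{\bP}_\theta\rVert_\mathrm{F}^2\right\}\Gamma(\rd\theta).
  \end{equation*}
  This function takes values in $(0,1]$ and is continuous by bounded convergence. Therefore $w\rho$ satisfies the same hypotheses as $w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectral}]
  Here, and only here, we use the classical central limit theorem for finite irreducible chains (\citealp{billingsley1961}; see also \citealp[Theorem~1]{gavrilopoulos2026}). It states that $U_n = \sqrt{n}(\hat{\bP}_n - \bP_0)$ converges in distribution to a centered Gaussian matrix with independent rows, in which entries $q$ and $q'$ of row $p$ have covariance $\bP_0(p,q)\{\delta_{qq'} - \bP_0(p,q')\}/\mu(p)$. For $q,q' < m$, this matrix is the inverse of the $p$th block $\mu(p)\{\delta_{qq'}/\bP_0(p,q) + 1/\bP_0(p,m)\}$ of \eqref{eqn:fisher}. The limit is therefore $\cN(0,\cI^{-1}(\bP_0))$.

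  Let $H_n = \sqrt{n}(\bP_n^* - \hat{\bP}_n)$, and let $H \sim \cN(0,\cI^{-1}(\bP_0))$ be independent of the data. Conditioning on $\bx_n$ shows that the laws of $U_n + H_n$ and $U_n + H$ are within $\E_{\bP_0}[D_n]$ in total variation. By Theorem~\ref{the:bvm}, $\sqrt{n}(\bP_n^* - \bP_0) = U_n + H_n$ converges in distribution to $\bQ$.

  It remains to apply the delta method. Differentiating $\bP\phi_k = \Lambda_k\phi_k$ at $\bP_0$ in the direction $h$ gives
  \begin{equation*}
    h\phi_k^0 + \bP_0\dot{\phi}_k = \dot{\Lambda}_k\phi_k^0 + \Lambda_k^0\dot{\phi}_k.
  \end{equation*}
  Multiplying on the left by $(\psi_k^0)^\T$ gives $\dot{\Lambda}_k = (\psi_k^0)^\T h\phi_k^0$, and $\dot{\lambda}_k = \dot{\Lambda}_k/(\Delta\Lambda_k^0)$. Multiplying instead by $(\psi_j^0)^\T$, $j \neq k$, gives $(\psi_j^0)^\T\dot{\phi}_k = (\psi_j^0)^\T h\phi_k^0/(\Lambda_k^0 - \Lambda_j^0)$. The normalization forces $(\psi_k^0)^\T\dot{\phi}_k = \dot{\psi}_k^\T\phi_k^0 = 0$. Hence $\dot{\phi}_k = \bR_k h\phi_k^0$, and the same calculation for $\bP^\T$ gives $\dot{\psi}_k = \bR_k^\T h^\T\psi_k^0$. Setting $h = \bQ$ yields the stated limits.
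\end{proof}

\end{document}
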